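\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disk}{\mathbb{D}}
\newcommand{\rst}{\mathcal{RST}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{One Shear Controls the Deformation Robustness of Roto-Scale-Translation Equivariant Layers,\\ up to a Sharp Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roto-scale-translation equivariant CNNs ($\rst$-CNNs) are known to commute approximately with small deformations when a Fourier-Bessel norm of their filters is bounded. We determine how far this requirement can be relaxed, in the continuous model with non-expansive layers. Suppose that the linear part of each layer commutes with the horizontal shear of size $t$ up to an error $St$, where $S\ge1$. We prove that an $L$-layer network then commutes with every deformation of gradient at most $\eps<1/5$ up to an error $O(LS\eps\log(1/\eps))$, with no smoothness assumption on the filters. For filters built from $K$ Fourier-Bessel modes, the logarithm improves to $\log(2+\min\{K,1/\eps\})$. We construct ReLU networks that attain this bound up to an absolute constant, provided that $\min\{K,1/\eps\}$ exceeds a fixed power of $2LS$ times the ratio of the largest to the smallest filter size. The shear has to be measured layer by layer. For every $\eps$, joint convolution over rotations and scales yields a two-layer network that is Lipschitz stable to all small affine maps, with an absolute constant, but makes an error of order one under a deformation of gradient at most $\eps$.
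\end{abstract}

\section{Introduction}

A group-equivariant convolutional network \cite{CW} responds predictably to the transformations in its group. Real images also undergo deformations that lie outside any such group, so one wants the response to degrade slowly as the transformation leaves it. Gao, Lin and Zhu \cite{GLZ} study this question for the group $\rst$ of rotations, scalings and translations of the plane. They bound the error caused by a deformation under the assumption that the filters have small Fourier-Bessel (FB) norm, which is an $H^1$ norm.

The symmetry of these networks suggests that much less should be needed. A small deformation is affine to first order near each point. An affine map is a similarity combined with shears, and rotation equivariance makes all shear directions equivalent. Only one family of affine maps, $u\mapsto(u_1-tu_2,u_2)$, is therefore left to examine. Stability to this family is necessary for deformation robustness, and for a linear layer it can be read off the Fourier transform of the filter. Is it also sufficient?

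We answer this question with three results, all for non-expansive layers.
\begin{enumerate}
\item The shear response of the individual layers controls the error under all deformations (Theorem~\ref{thm:upper}). H\"older bounds transfer with the same exponent. Lipschitz bounds lose a logarithm, and the FB norm enters only inside that logarithm.
\item The logarithm cannot be reduced (Theorem~\ref{thm:lower}). With depth $L$, shear sensitivity $S$, $K$ modes and deformation size $\eps$, the worst-case error has order $LS\eps\log\min\{K,1/\eps\}$, once the minimum is polynomially large in the other parameters.
\item The shear response of the network as a whole gives no such control (Theorem~\ref{thm:two}). Two layers and one channel suffice for a counterexample.
\end{enumerate}

\section{Related Works}

\noindent\textbf{Deformation robustness of CNNs.} The analysis of \cite{GLZ} continues those of DCFNet \cite{DCF} and its rotation- and scale-equivariant versions \cite{RotDCF,ScDCF}. These works use Schur's test, so the error of a layer is bounded by the integrals of $|W|$ and $|u||\nabla W|$, and then linearly by the FB norm. Stability theorems for scattering transforms \cite{Mallat,NT} and kernel networks \cite{BM} concern prescribed smooth filters. Getter and Trapasso \cite{GT} obtain sharp Sobolev thresholds for smooth wave-packet filters by conjugating along a flow and using paradifferential calculus. We use both techniques. Chung \cite{Chung} estimates affine and $C^2$ warps separately for a network built from dyadic shifts. We know of no earlier reduction from general deformations to affine ones for arbitrary filters.

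\noindent\textbf{Commutator estimates.} For smooth homogeneous symbols, the commutator bound we need goes back to Calder\'on \cite{Cal} and Coifman and Meyer \cite{CM}. We use the bilinear theorem of \cite{CM} and Bony's decomposition \cite{Bony}. The integral transform in Theorem~\ref{thm:upper}(a), and the dyadic summation behind it, have counterparts in the work of Aleksandrov and Peller on operator moduli of continuity \cite{AP}.

The work closest to Theorem~\ref{thm:lower} is by Frank \cite[Theorem 5]{Frank}. He shows that the commutator of a function of position and a function of momentum cannot be bounded by their Lipschitz constants, with a construction related to Riesz products. That qualitative failure is his result. To match our upper bound we need growth that is linear in the number of octaves, at a fixed lacunarity ratio, and we prove this directly in Proposition~\ref{prop:riesz}. Its main ingredient, the linear growth in $L^1$ of alternating sums of Riesz products, is due to Wojciechowski, Lata{\l}a and their coauthors (see \cite{BLNT}). It was applied to Ornstein's non-inequality in \cite{KW}.

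\section{Roto-Scale-Translation Equivariant CNNs}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and $\disk$ is the unit disk.

\subsection{Architecture}

We use the continuous model of \cite{GLZ}. The input is $x=x^{(0)}(u,\lambda)$, with $u\in\R^2$ and $\lambda\in[M_0]$. The features $x^{(l)}(u,\theta,\alpha,\lambda)$ also carry an angle $\theta\in S^1$ and a log-scale $\alpha\in\R$, and have $M_l$ channels. The layers are
\begin{equation}\label{eq:layer}
x^{(l)}(\cdot,\alpha)=\sigma\Big(\int T^{(l)}_{\alpha,\alpha'}\,x^{(l-1)}(\cdot,\alpha+\alpha')\,\kappa_l(d\alpha')+b^{(l)}\Big),
\end{equation}
where the bias $b^{(l)}$ depends only on $\lambda$, and
\[
T^{(l)}_{\alpha,\alpha'}y(u,\theta,\lambda)=\sum_{\lambda'}\int_{S^1}\!\int_{\R^2}y(u+u',\theta+\theta',\lambda')\,2^{-2\alpha}W^{(l)}_{\lambda',\lambda}(2^{-\alpha}R_{-\theta}u',\theta',\alpha')\,du'd\theta'.
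\]
Here $R_\theta$ is the rotation by $\theta$, and $S^1$ has mass one. In the first layer $\theta'$ and $\alpha'$ are absent. The filters are real, bounded, and supported spatially in $2^{j_l}\overline\disk$. The measure $\kappa_l$ is a probability measure on $[-1,1]$. Absolutely continuous $\kappa_l$ gives the model analyzed in \cite{GLZ}, and $\kappa_l=\delta_0$ gives the one in their classification experiments.

Let $H_0=L^2([M_0])$ and $H_l=L^2(S^1\times[M_l])$, with the uniform probability measures. The norms of \cite{GLZ} are
\[
\|x^{(0)}\|=\|x^{(0)}\|_{L^2(\R^2;H_0)},\qquad \|x^{(l)}\|=\sup_{\alpha\in\R}\|x^{(l)}(\cdot,\alpha)\|_{L^2(\R^2;H_l)}.
\]
We call the operators $T^{(l)}_{0,\alpha'}:L^2(\R^2;H_{l-1})\to L^2(\R^2;H_l)$ the \emph{slices} of layer $l$. The operator $T^{(l)}_{\alpha,\alpha'}$ is obtained from a slice by conjugating with a dilation.

\subsection{Equivariance Error}

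For a Lipschitz field $\tau:\R^2\to\R^2$, let $D_\tau y(u)=y(u-\tau(u))$, acting on the spatial variable only. Write $|\nabla\tau|_\infty$ for the Lipschitz constant of $\tau$. We study
\begin{equation}\label{eq:err}
\Err(\tau)=\sup_{x\ne0}\frac{\|x^{(L)}[D_\tau x]-D_\tau x^{(L)}[x]\|}{\|x\|}.
\end{equation}
This is the quantity that \cite[Proposition 3(c)]{GLZ} bounds by $8L|\nabla\tau|_\infty$ when the FB norms are at most one. Following $D_\tau$ by an element of $\rst$ with scale factor $2^\beta$ multiplies the numerator by exactly $2^\beta$, so we omit that element.

\begin{rmk}
Theorem 1 of \cite{GLZ} also removes the outer $D_\tau$, at the cost of a term $2^{1-j_L}|\tau|_\infty\|x\|$. This step cannot hold uniformly in $\alpha\in\R$. For a constant field $\tau\equiv h$ it would give $\|x^{(L)}[D_hx]-x^{(L)}[x]\|\le2^{1-j_L}|h|\|x\|$. Dilating both $x$ and $h$ by $2^\beta$ multiplies the left side by $2^\beta$ and the right side by $2^{2\beta}$. Letting $\beta\to-\infty$ shows that the left side is zero. Then $x^{(L)}[x]-x^{(L)}[0]$ is square integrable and constant in $u$, so the network is constant. For this reason we work with \eqref{eq:err}.
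\end{rmk}

\section{Robust Equivariance from a Single Shear}

\subsection{Shear Response and Filter Regularity}

Let $s_t(u)=(tu_2,0)$. The \emph{shear modulus} of layer $l$ is
\[
\Omega_l(t)=\sup\big\{\|TD_{s_{t'}}-D_{s_{t'}}T\|:\ |t'|\le t,\ T\text{ a slice of layer }l\big\}.
\]
It is nondecreasing. It is also subadditive, because the operators $D_{s_t}$ form a unitary group.

A slice has the form $Ty(u)=\int\mathbf W(u')y(u+u')du'$ with an operator-valued kernel $\mathbf W$. We define the FB norm of layer $l$ by
\[
F_l=4^{j_l}\sup\big\|\nabla\langle\mathbf W(\cdot)h,h'\rangle\big\|_{L^2(\R^2)}\in[0,\infty],
\]
where the supremum is over slices and unit vectors $h,h'$. By Schur's test, $F_l$ is at most a constant times the quantity $A_l$ in assumption (A2) of \cite{GLZ}. A network \emph{has $K$ modes} if its filters, as functions of $u$, lie in the span of the first $K$ Dirichlet eigenfunctions of $2^{j_l}\disk$.

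\subsection{Stability under Input Deformation}

We make three assumptions.

\noindent\textbf{(B1):} The nonlinearity $\sigma$ is $1$-Lipschitz.

\noindent\textbf{(B2):} Every slice has operator norm at most one.

\noindent\textbf{(B3):} $|\nabla\tau|_\infty\le\eps$, where $0<\eps<1/5$.

The first and third are those of \cite{GLZ}. The second keeps the non-expansiveness that follows from their (A2) and drops the regularity.

\begin{thm}\label{thm:upper}
Assume \textbf{(B1)}--\textbf{(B3)}.
\begin{enumerate}
\item[(a)] Without any further assumption on the filters,
\[
\Err(\tau)\le C\eps\sum_{l=1}^L\Big(1+\int_\eps^1\frac{\Omega_l(t)}{t^2}\,dt\Big).
\]
\item[(b)] If $\Omega_l(t)\le St$ and $F_l\le F$ for all $l$ and $t$, where $S\ge1$ and $F\le\infty$, then
\[
\Err(\tau)\le CLS\eps\log\Big(2+\frac{\min\{F,1/\eps\}}{S}\Big).
\]
If the network has $K$ modes, this holds with $K$ in place of $F$.
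\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:upper}. The constants do not depend on the widths, the filter sizes or the biases.

\begin{rmk}
If $\Omega_l(t)\le St^\gamma$ with $0<\gamma<1$, part (a) gives $\Err(\tau)\le CL\big(\eps+S\eps^\gamma/(1-\gamma)\big)$. The same bound holds for a single slice (Proposition~\ref{prop:slice}). Since a shear is itself a deformation, a slice is $\gamma$-H\"older stable to all deformations if and only if it is so to the one family $s_t$.
\end{rmk}

\begin{rmk}
One always has $\Omega_l(t)\le CF_lt$, so part (b) contains the bound $CL(1+F)\eps$. It can be much smaller. Take the first-layer Gabor filter $W(u)=c\,\omega^{-1/2}\cos(\omega u_1)\phi(u)$, with $\phi$ a fixed bump and $\omega$ large. Both $F_1$ and $\int|u||\nabla W|$ have order $\omega^{1/2}$. After averaging over $\theta$, the symbol and its gradient are $O\big(\omega^{-1}(1+||\xi|-\omega|)^{-2}\big)$. Hence $S=O(1)$ by Lemma~\ref{lem:symbol}, and the bound improves from $\eps\,\omega^{1/2}$ to $\eps\log\omega$.
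\end{rmk}

\section{Limits of the Shear Criterion}

\subsection{The Logarithm Is Necessary}

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $L,K\ge1$ be integers, and let $S\ge1$, $0<\eps<1/5$ and $j_1\le\dots\le j_L$. Suppose that
\[
N:=\min\{K,1/\eps\}\ge\big(2^{1+j_L-j_1}LS\big)^{C_0}.
\]
Then there is an $L$-layer ReLU $\rst$-CNN with $K$ modes that satisfies \textbf{(B2)} and $\Omega_l(t)\le St$ for all $l,t$, and there is a smooth $\tau$ satisfying \textbf{(B3)}, such that
\[
\Err(\tau)\ge cLS\eps\log N .
\]
The network has one channel per layer, radial filters, and $\kappa_l=\delta_0$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. In this range of parameters, Theorem~\ref{thm:upper}(b) is thus optimal in $L$, $S$, $K$ and $\eps$ simultaneously. The constant $C_0$ that we obtain is large, so this is a statement about orders of growth.

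\begin{rmk}
Scale equivariance gives $\Err(\tau)=\Err(r\tau(\cdot/r))$ for all $r>0$. The field in Theorem~\ref{thm:lower} can therefore be chosen with $|\nabla^2\tau|_\infty$ as small as we like. An additive term in $|\nabla^2\tau|_\infty$ cannot replace the logarithm.
\end{rmk}

\subsection{The Shear Must Be Measured in Each Layer}

Equivariance is often tested on a network as a whole. For affine test transformations, such a test does not certify deformation robustness.

\begin{thm}\label{thm:two}
For every $0<\eps<1/5$ there is a two-layer, one-channel ReLU $\rst$-CNN with smooth filters, satisfying \textbf{(B2)} and $F_1,F_2\le C\eps^{-2}$, such that:
\begin{enumerate}
\item[(a)] $\Err(\tau)\le C|\nabla\tau|_\infty$ for every affine $\tau$ with $|\nabla\tau|_\infty<1/5$;
\item[(b)] $\Err(\tau)\ge c$ for some smooth, compactly supported $\tau$ with $|\nabla\tau|_\infty\le\eps$.
\end{enumerate}
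\end{thm}

The construction, given in Appendix~\ref{app:two}, uses rotation and scale jointly. The pair $(\theta,\alpha)$ parametrizes the nonzero vectors $v=2^\alpha R_\theta e_1$, so a single filter can inspect every triple $u-v,u,u+v$. Affine maps preserve this family of triples, whereas a small bend does not.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The theorem follows from an estimate for one slice. We write $[T,U]=TU-UT$.

\begin{prop}\label{prop:slice}
Let $T$ be a slice of layer $l$, and assume \textbf{(B2)} and \textbf{(B3)}. Write $\Omega=\Omega_l$.
\begin{enumerate}
\item[(a)] $\|[T,D_\tau]\|\le C\eps\big(1+\int_\eps^1\Omega(t)t^{-2}dt\big)$.
\item[(b)] If $\Omega(t)\le St$ with $S\ge1$, and $F_l\le F<\infty$, then $\|[T,D_\tau]\|\le CS\eps\log(2+F/S)$.
\end{enumerate}
\end{prop}

\subsection{Four Lemmas}

We complexify all spaces. Let $\Op(a)$ be the Fourier multiplier with operator-valued symbol $a$. Its norm is $\sup_\xi\|a(\xi)\|$. A slice is $T=\Op(m)$ with the smooth symbol $m(\xi)=\int\mathbf W(u)e^{i\xi\cdot u}du$. Fix a smooth radial function $\chi$ that equals $1$ on $\disk$ and vanishes outside $2\disk$. Put $\varphi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$ for $j\in\Z$.

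\begin{lemma}\label{lem:symbol}
If $|\xi'-\xi|\le\delta|\xi|$ with $\delta\le1/4$, then $\|m(\xi')-m(\xi)\|\le5\Omega(\delta)$. Conversely, $\|[T,D_{s_t}]\|\le|t|\sup_\xi|\xi|\|\nabla m(\xi)\|$.
\end{lemma}

\begin{proof}
The operator $D_{s_t}^{-1}TD_{s_t}$ has symbol $m(\xi_1,\xi_2-t\xi_1)$. Hence
\[
\|[T,D_{s_t}]\|=\sup_\xi\|m(\xi_1,\xi_2-t\xi_1)-m(\xi)\|,
\]
which gives the second claim. By rotation equivariance, $m(R_\eta\xi)$ is obtained from $m(\xi)$ by multiplying on both sides by unitaries that depend only on $\eta$. So $\|m(\xi_1,\xi_2-t\xi_1)-m(\xi)\|\le\Omega(|t|)$ holds in every rotated coordinate system, and also with the two coordinates exchanged.

Choose coordinates in which $\xi_1=\xi_2=|\xi|/\sqrt2$. Move from $\xi$ to $\xi'$ one coordinate at a time. The two shear parameters are at most $2\delta$ and $3\delta$ in absolute value, and subadditivity gives the first claim.
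\end{proof}

\begin{lemma}\label{lem:flow}
Let $a$ be bounded. Suppose that $\|[\Op(a),V\cdot\nabla]y\|\le\Gamma|\nabla V|_\infty\|y\|$ for all vector fields $V\in C_c^\infty$ and all $y\in H^1$. Then $\|[\Op(a),D_\tau]\|\le C\Gamma\eps$ under \textbf{(B3)}.
\end{lemma}

\begin{proof}
Translations commute with $\Op(a)$, so we may assume $\tau(0)=0$. Multiply $\tau$ by cutoffs $\chi_n\uparrow1$ with $|u||\nabla\chi_n|\le1$, and mollify. This gives fields $\tau_n\in C_c^\infty$ with $|\nabla\tau_n|_\infty\le2\eps$ and $D_{\tau_n}\to D_\tau$ strongly. It therefore suffices to treat $\tau\in C_c^\infty$ with $|\nabla\tau|_\infty\le2\eps<2/5$.

For $0\le t\le1$ let $U_t=D_{t\tau}$ and $V_t=-\tau\circ(\mathrm{id}-t\tau)^{-1}$. Then $\|U_t^{\pm1}\|\le2$, $|\nabla V_t|_\infty\le4\eps$, and $\partial_tU_t=U_t(V_t\cdot\nabla)$. On $H^1$ we get
\[
\partial_t\big(U_t\Op(a)U_t^{-1}\big)=U_t\,[V_t\cdot\nabla,\Op(a)]\,U_t^{-1}.
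\]
Integrate over $t$ and multiply on the right by $U_1$.
\end{proof}

\begin{lemma}\label{lem:three}
Suppose that $a\in C^2$ and $\|\nabla^ia\|\le a_i$ for $i=0,1,2$. Then, for every bounded Lipschitz scalar function $v$,
\[
\|[\Op(a),v]\|\le Ca_1\log\big(2+a_0a_2/a_1^2\big)\,|\nabla v|_\infty .
\]
\end{lemma}

\begin{proof}
First let $U$ be a bounded convolution operator with kernel supported in $2r\overline\disk$. Tile the plane by squares $Q$ of side $r$ with centers $u_Q$. The functions $[U,v]1_Qy=[U,v-v(u_Q)]1_Qy$ are supported in the enlarged squares $5Q$, which have bounded overlap. Each has norm at most $Cr|\nabla v|_\infty\|U\|\|1_Qy\|$. Hence
\begin{equation}\label{eq:local}
\|[U,v]\|\le Cr|\nabla v|_\infty\|U\|.
\end{equation}

For $r=2^k$, let $a^r$ be the symbol obtained by multiplying the kernel of $\Op(a)$ by $\varphi_k$. Then $a^r=a*(r^2\gamma(r\,\cdot))$ for a fixed Schwartz function $\gamma$ whose moments all vanish. Taylor's formula gives $\|a^r\|\le C\min\{a_0,a_1/r,a_2/r^2\}$. By \eqref{eq:local},
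\[
\|[\Op(a^r),v]\|\le C\min\{ra_0,\ a_1,\ a_2/r\}\,|\nabla v|_\infty .
\]
The sum over dyadic $r$ is at most the claimed bound. This sum accounts for the whole commutator. Indeed, truncating the kernel by $\chi(\cdot/r)$ gives symbols that tend uniformly to $a$ as $r\to\infty$, and commutators of norm $O(ra_0)$ as $r\to0$.
\end{proof}

The next proof uses the Coifman--Meyer theorem \cite{CM,GTo}. It states that if $b(\eta,\xi)$ is smooth on $\R^4\setminus\{0\}$ and $|\partial^\nu b|\le C_\nu|(\eta,\xi)|^{-|\nu|}$ for all $\nu$, then the bilinear Fourier multiplier with symbol $b$ is bounded from $L^\infty\times L^2$ to $L^2$.

\begin{lemma}\label{lem:mikhlin}
Suppose that $a\in C^2(\R^2\setminus\{0\})$ and $\|\nabla^ia(\xi)\|\le(\Lambda/|\xi|)^i$ for $i=0,1,2$, where $\Lambda\ge1$. Then the hypothesis of Lemma~\ref{lem:flow} holds with $\Gamma=C\Lambda$.
\end{lemma}

\begin{proof}
By density, assume that $\hat y$ has compact support away from $0$. Put $\Delta_j=\Op(\varphi_j)$ and $V_j=\Op(\chi(2^{4-j}\cdot))V$, so that $|\nabla V_j|_\infty\le C|\nabla V|_\infty$. Split $V\cdot\nabla=\Pi+\mathcal R$, where
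\[
\Pi=\sum_jV_j\cdot\nabla\Delta_j,\qquad \mathcal R=\sum_j(V-V_j)\cdot\nabla\Delta_j .
\]

The function $\mathcal Ry$ is a sum over $i,k\in\{1,2\}$ of bilinear multipliers applied to $(\partial_kV_i,y)$, with symbols
\[
b_{ik}(\eta,\xi)=\frac{\xi_i\eta_k}{|\eta|^2}\sum_j\big(1-\chi(2^{4-j}\eta)\big)\varphi_j(\xi).
\]
Such a symbol vanishes for $|\eta|<|\xi|/32$ and equals $\xi_i\eta_k/|\eta|^2$ for $|\xi|<|\eta|$. It is thus smooth away from the origin. It is also invariant under doubling $(\eta,\xi)$, so it satisfies the Coifman--Meyer bounds. Hence $\|\mathcal R\|\le C|\nabla V|_\infty$ on scalar $L^2$, and therefore on Hilbert-valued $L^2$. It follows that $\|[\Op(a),\mathcal R]\|\le C|\nabla V|_\infty$.

For the other part, $[\Op(a),\Pi]y=\sum_j[\Op(a),V_j]\cdot\nabla\Delta_jy$. The $j$-th term involves only frequencies with $2^{j-2}\le|\xi|\le2^{j+2}$. In that term we may replace $a$ by $a\cdot\big(\chi(2^{-j-2}\cdot)-\chi(2^{3-j}\cdot)\big)$. Lemma~\ref{lem:three} applies to this symbol with $a_i=C(\Lambda2^{-j})^i$. So the term has norm at most $C\Lambda|\nabla V|_\infty\|\Delta_jy\|$. The annuli have bounded overlap, and summing squares finishes the proof.
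\end{proof}

\subsection{Proof of Proposition~\ref{prop:slice}}

\begin{proof}
(a) Let $\phi$ be a smooth probability density supported in $\disk$, and let $\phi_r=r^{-2}\phi(\cdot/r)$. For $k\ge3$ put
\[
m_k=\sum_j\varphi_j\,(m*\phi_{2^{j-k}}).
\]
On the support of $\varphi_j$ we have $2^{j-k}\le2^{1-k}|\xi|$. Lemma~\ref{lem:symbol} therefore gives $\|m-m_k\|\le C\Omega(2^{-k})$.

The function $\phi_{r/2}-\phi_r$ and its derivatives have integral zero, so we may subtract $m(\xi)$ when convolving $m$ with them. Together with $\|m\|\le1$, this gives, for $i=0,1,2$,
\[
\|\nabla^i(m_{k+1}-m_k)(\xi)\|\le C\,\Omega(2^{-k})\,(2^k/|\xi|)^i,\qquad \|\nabla^im_3(\xi)\|\le C|\xi|^{-i}.
\]
Let $n=\lceil\log_2(1/\eps)\rceil\ge3$, and write
\[
m=m_3+\sum_{k=3}^{n-1}(m_{k+1}-m_k)+(m-m_n).
\]
Bound the commutator of the last term by $2\|D_\tau\|\sup\|m-m_n\|$, and apply Lemmas~\ref{lem:mikhlin} and~\ref{lem:flow} to the others. We obtain
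\[
\|[T,D_\tau]\|\le C\eps\Big(1+\sum_{k=3}^{n-1}2^k\Omega(2^{-k})\Big)+C\Omega(\eps).
\]
Since $\Omega(r)/r\le2\int_r^{2r}\Omega(t)t^{-2}dt$, this proves (a).

(b) Conjugating by a dilation, assume $j_l=0$. Put $p_i(\xi)=\xi_im(\xi)$. Its matrix elements are Fourier transforms of first derivatives of $w=\langle\mathbf Wh,h'\rangle$. Since $\|\nabla w\|_{L^1}\le\sqrt\pi F$, we have $\|p_i\|\le CF$. Lemma~\ref{lem:symbol} gives $|\xi|\|\nabla m\|\le5S$, and so $\|\nabla p_i\|\le CS$. Because $w$ is supported in $\overline\disk$, Bernstein's inequality gives $\|\nabla^2p_i\|\le CS$. Now
\[
[T,V\cdot\nabla]=\sum_{i=1}^2[T\partial_i,V_i]-T\circ\operatorname{div}V,
\]
and $T\partial_i$ has symbol $\sqrt{-1}\,p_i$. By Lemma~\ref{lem:three}, the hypothesis of Lemma~\ref{lem:flow} holds with $\Gamma=CS\log(2+F/S)$.
\end{proof}

\subsection{From Slices to Networks}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
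We telescope over the layers as in \cite{GLZ}. The response $x^{(l)}[0]$ to the zero input depends only on $\lambda$, so $D_\tau$ fixes it. By (B1) and (B2), $\|x^{(l)}[x]-x^{(l)}[0]\|\le\|x\|$. Let $e_l=\|x^{(l)}[D_\tau x]-D_\tau x^{(l)}[x]\|$, so that $e_0=0$. As $\sigma$ commutes with $D_\tau$, equation \eqref{eq:layer} gives
\[
e_l\le e_{l-1}+\sup_{\alpha,\alpha'}\|[T^{(l)}_{\alpha,\alpha'},D_\tau]\|\,\|x\|.
\]
Conjugation by a dilation turns $T^{(l)}_{\alpha,\alpha'}$ into a slice and preserves $|\nabla\tau|_\infty$. So Proposition~\ref{prop:slice}(a) proves part (a).

For part (b), we have $\Omega_l(t)\le\min\{2,St\}$. The integral in part (a) is then at most $CS\log(2+1/(S\eps))$. Combine this with Proposition~\ref{prop:slice}(b).

Finally, suppose that the network has $K$ modes, and rescale to $j_l=0$. Rotations preserve the Dirichlet eigenspaces of $\disk$. Hence $w=\langle\mathbf Wh,h'\rangle$ satisfies $\|\nabla w\|_2^2\le\mu_K\|w\|_2^2$, where $\mu_K\le CK$ is the $K$-th eigenvalue. By (B2), $|\hat w|\le1$. Splitting Plancherel's integral at $|\xi|^2=2\mu_K$ gives $\|w\|_2^2\le C\mu_K+\frac12\|w\|_2^2$. Thus $F_l\le C\mu_K\le CK$.
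\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a one-dimensional example, then place it at a high carrier frequency. Write $\E$ for the mean of a $2\pi$-periodic function, and $\psi^f$ for the result of multiplying the $k$-th Fourier coefficient of $\psi$ by $f(k)$.

\begin{prop}\label{prop:riesz}
There is an absolute integer $q$ such that, for every $n\ge1$ and $B=q^{n+1}$, there exist:
\begin{itemize}
\item a real trigonometric polynomial $\psi$ of degree at most $B/2$, with $\E\psi^2=1$;
\item a real $2$-Lipschitz function $f$ supported in $[-B,B]$, with $|f|\le B$;
\item a smooth, real, $2\pi$-periodic function $g$ with $|g'|\le1$ and $|g|\le\pi$,
\end{itemize}
for which $h=2i\psi\psi^f$ is real and $\E(gh)\ge n/4-2$.
\end{prop}

\subsection{Proof of Proposition~\ref{prop:riesz}}

\begin{proof}
The Fej\'er kernel $\sum_{|k|<40}(1-|k|/40)e^{ikt}$ is nonnegative, with mean $1$ and mean square larger than $25$. Normalize it to a function $p\ge0$ with $\E p^2=1$. Then $\E p\le1/5$. Let $q\ge1000$, and define
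\[
\psi(t)=\prod_{j=1}^np(q^jt),\qquad w_j(t)=p(q^jt)^2,\qquad R_j=\prod_{k\le j}w_k,\qquad U_j=\prod_{j<k\le n}w_k .
\]
If $P_1,\dots,P_n$ are trigonometric polynomials of degree less than $80$, then $\E\prod_jP_j(q^jt)=\prod_j\E P_j$. In particular $\E\psi^2=\E R_j=\E U_j=1$.

\emph{The multiplier.} The frequencies of $\psi$ are the integers $\sum_jk_jq^j$ with $|k_j|<40$. They lie in $[-B/2,B/2]$. On this set define
\[
f\Big(\sum_jk_jq^j\Big)=\sum_j(-1)^jk_jq^j .
\]
Suppose that the highest digit in which two frequencies differ is the $j$-th. The lower digits contribute at most $q^j/4$ to the difference of the frequencies, and at most $q^j/4$ to the difference of the values of $f$. So $f$ is $\frac53$-Lipschitz on the set. Put $f=0$ outside $(-B,B)$ and interpolate linearly.

By the definition of $f$, we have $h=\sum_j(-1)^jw_j'\prod_{k\ne j}w_k$. Also $R_j'U_j=\sum_{i\le j}w_i'\prod_{k\ne i}w_k$. Summation by parts gives
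\begin{equation}\label{eq:abel}
h=\sum_{j=1}^nc_jR_j'U_j=G'+\sum_{j=1}^nc_jR_j'(U_j-1),\qquad G=\sum_{j=1}^nc_jR_j,
\end{equation}
where $c_j=2(-1)^j$ for $j<n$, and $c_n=(-1)^n$.

\emph{The main term.} At each point, compare every $R_j$ with the largest one. This gives
\[
\Big|\sum_j(-1)^jR_j\Big|\ge\sum_jR_j-2\sum_{i<j}\sqrt{R_iR_j}.
\]
For $i<j$ we have $\E\sqrt{R_iR_j}=(\E p)^{j-i}\le5^{i-j}$. So the right side has mean at least $n/2$, and $\E|G|\ge n-1$. Moreover $\E G=\sum_jc_j=-1$.

Choose a smooth periodic $a$ with $|a|\le1$ and $\E(aG)\ge n-2$. Define $g$ by $g(0)=0$ and $g'=-\frac12(a-\E a)$. Then $g$ is periodic, $|g'|\le1$, $|g|\le\pi$, and
\[
\E(gG')=-\E(g'G)\ge(n-3)/2 .
\]

\emph{The remainder.} The frequencies of $U_j-1$ are nonzero multiples of $q^{j+1}$, and $R_j$ has degree at most $q^{j+1}/2$. So $R_j'(U_j-1)$ is orthogonal to all trigonometric polynomials of degree less than $q^{j+1}/2$. By Jackson's theorem, one such polynomial is uniformly within $Cq^{-j-1}$ of $g$. The product rule and the factorization of means give
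\[
\E\big(|R_j'|(U_j+1)\big)\le2\|(p^2)'\|_\infty\sum_{i\le j}q^i\le Cq^j .
\]
Hence $|\E(gR_j'(U_j-1))|\le C/q$, with $C$ independent of $q$ and $n$. Fix $q$ so large that $2C/q\le1/4$. Then \eqref{eq:abel} gives $\E(gh)\ge(n-3)/2-n/4\ge n/4-2$.
\end{proof}

\subsection{Construction of the Network}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Dilating all filters only shifts $\alpha$, so assume $j_1=0$. Put $\omega=N^{1/14}$. Let $n$ be the largest integer with $B=q^{n+1}\le\omega^{1/8}$. If $C_0$ is large enough, then $2^{j_L}LS\le\omega^{1/8}$, $n\ge c\log N$, and both $n$ and $\omega$ exceed any prescribed absolute constant. Take $\psi,f,g$ from Proposition~\ref{prop:riesz}.

\emph{Step 1: the filters.} Fix a smooth, compactly supported $b:[0,\infty)\to[0,1]$ with $b=1$ on $[0,2]$ and $r|b'(r)|\le1/4$. Put $s=S/12$ and
\[
m_*(\xi)=b(|\xi|/\omega)+\frac s\omega\,f(|\xi|-\omega).
\]
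Then $|m_*|\le1+SB/\omega$, $|\nabla m_*|\le CS/\omega$ and $|\xi||\nabla m_*|\le S/4$ almost everywhere.

Fix a radial Schwartz probability density $\rho$ whose Fourier transform is supported in $\frac12\disk$. Put $c_L=1-1/(2L)$, so that $c_L^L\ge1/2$. The filter $\widetilde W$ with symbol $c_L\,m_**\rho$ is real and radial, and lies in $C_c^\infty(\disk)$. It satisfies $\|\Delta\widetilde W\|_2\le C\omega^3$.

Let $W^{(l)}$ be the orthogonal projection of $\widetilde W$ onto the first $K$ Dirichlet eigenfunctions of $2^{j_l}\disk$. It is again radial. Put $d=\widetilde W-W^{(l)}$. Since $\mu_{K+1}\ge cK$,
\[
\|\nabla d\|_2\le2^{j_l}\mu_{K+1}^{-1/2}\|\Delta\widetilde W\|_2\le C2^{j_l}\omega^3K^{-1/2}.
\]
Using the Poincar\'e inequality, $2^{j_l}\le\omega$ and $K\ge\omega^{14}$, we get
\[
|\hat d|+|\xi||\nabla\hat d|\le C\int\big(|d|+|u||\nabla d|\big)\le C4^{j_l}\|\nabla d\|_2\le C/\omega .
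\]
The symbol $m_l$ of $W^{(l)}$ is therefore real and satisfies
\begin{equation}\label{eq:ml}
|m_l-c_Lm_*|\le CS/\omega,\qquad |\xi||\nabla m_l|\le S/4+CS/\omega\le S .
\end{equation}
Also $|m_l|\le1-1/(2L)+CSB/\omega\le1$, because $LSB\le\omega^{1/4}$.

Use $W^{(l)}$ in layer $l$, independently of $\theta'$, with $\kappa_l=\delta_0$. The symbol of the slice is $m_l$ times a fixed operator of norm one. So (B2) holds, and Lemma~\ref{lem:symbol} gives $\Omega_l(t)\le St$.

\emph{Step 2: reduction to a multiplier.} Take $b^{(1)}=1$ and $b^{(l)}=1-\int W^{(l)}$ for $l>1$. At zero input all features equal $1$. If $\|x\|_\infty$ is small enough, all pre-activations stay positive for both $x$ and $D_\tau x$. At $\alpha=0$ the output is then $1+\Op(M)x$, where $M=\prod_lm_l$. Any real Schwartz input can be multiplied by a small constant, and $[\Op(M),D_\tau]$ preserves real functions. Hence $\Err(\tau)\ge\|[\Op(M),D_\tau]\|$, where the norm may be taken on complex $L^2$.

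\emph{Step 3: the test function.} Fix a real Schwartz function $\zeta$ with $\|\zeta\|_2=1$ and $\hat\zeta$ supported in $\frac14\disk$. Then $\int P(u_1)\zeta(u)^2du=\E P$ for every smooth $2\pi$-periodic $P$. Put
\[
z(u)=e^{i\omega u_1}\psi(u_1)\zeta(u),\qquad \tau(u)=\eps g(u_1)e_1 .
\]
Then $\|z\|=1$ and (B3) holds.

The spectrum of $z$ lies in the disjoint disks of radius $1/4$ centered at $(\omega+k)e_1$, where $k$ runs over the frequencies of $\psi$. On the $k$-th disk, \eqref{eq:ml} gives $m_l/c_L=1+\frac s\omega(f(k)+O(1))$. Since $LSB^2\le\omega$, it follows that
\[
M=c_L^L\Big(1+\frac{Ls}{\omega}\big(f(k)+O(1)\big)\Big)
\]
on that disk. Therefore
\[
\Op(M)z=c_L^L\Big(z+\frac{Ls}\omega\,y\Big),\qquad y=e^{i\omega u_1}\psi^f(u_1)\zeta+r,\qquad \|r\|\le C,\quad\|y\|\le CB .
\]
The number $\langle z,y\rangle$ is real, because $M$ is real.

Both $z$ and $y$ have spectrum within distance $B$ of $\omega e_1$. For $v\in\{z,y\}$, Taylor's formula with integral remainder gives
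\[
\|D_\tau v-v+i\eps\omega gv\|\le C(\eps B+\eps^2\omega^2)\|v\|.
\]
As $\Op(M)$ is self-adjoint, we obtain
\begin{align*}
\langle[\Op(M),D_\tau]z,z\rangle
&=c_L^L\,\frac{Ls}\omega\big(\langle D_\tau z,y\rangle-\langle D_\tau y,z\rangle\big)\\
&=c_L^L\,Ls\eps\big(-2\operatorname{Im}\langle gy,z\rangle+O(B^2/\omega+\eps\omega B)\big)\\
&=c_L^L\,Ls\eps\big(\E(gh)+O(1)\big).
\end{align*}
The last line uses $\langle gy,z\rangle=\E(g\psi\psi^f)+O(1)=\frac1{2i}\E(gh)+O(1)$, together with $B^2\le\omega$ and $\eps\le\omega^{-14}$. Proposition~\ref{prop:riesz} now gives
\[
\Err(\tau)\ge\tfrac1{24}LS\eps\,(n/4-C)\ge cLS\eps\log N .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
Let $\phi\in C_c^\infty(\disk)$ be a radial probability density that is positive on $\frac12\overline\disk$, and let $\phi_r=r^{-2}\phi(\cdot/r)$. Put $\ell=\eps/C_1$, where $C_1\ge1000$ is an absolute constant chosen below, and put $\delta=\ell/200$. Take $j_1=1$, $j_2=2$, and
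\[
W^{(1)}=\frac13\sum_{k=-1}^1\phi_\delta(\cdot-ke_1),\quad b^{(1)}=-\frac23,\qquad W^{(2)}(u,\theta',\alpha')=\phi(u),\quad b^{(2)}=0 .
\]
Let $\kappa_2$ have a fixed smooth density that is supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$. The filters have mass one, so (B2) holds. Also $F_1\le C\delta^{-2}\le C\eps^{-2}$ and $F_2\le C$.

Write $v=2^\alpha R_\theta e_1$ in place of $(\theta,\alpha)$. The first layer is
\[
x^{(1)}(u,v)=\sigma\Big(\frac13\sum_{k=-1}^1\int x(u+kv+w)\,\phi_{\delta|v|}(w)\,dw-\frac23\Big).
\]
At $\alpha=0$ the output does not depend on $\theta$, and equals
\begin{equation}\label{eq:second}
x^{(2)}(u)=\iint x^{(1)}(u+w,v)\,\phi(w)\,\nu(v)\,dw\,dv .
\end{equation}
Here $\nu$ is a fixed smooth probability density, supported in $\{1/2<|v|<2\}$ and bounded below on $\{|v-e_1|\le1/100\}$.

(a) By equivariance, it suffices to consider the output at $\alpha=0$ and to take $D_\tau x=x\circ A$, with $A$ linear and $\|A-I\|=t<1/5$. Write $A_*$ for the pushforward of a density by $A$.

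The pre-activation of $x^{(1)}[x\circ A](u,v)$ equals that of $x^{(1)}[x](Au,Av)$, except that $\phi_{\delta|Av|}$ is replaced by $A_*\phi_{\delta|v|}$. After rescaling, these two densities are $\phi$ and its pushforward by $(|v|/|Av|)A=I+O(t)$. They differ by at most $Ct$ in $L^1$, whatever the value of $\delta$. So, uniformly in $v$,
\[
\|x^{(1)}[x\circ A](\cdot,v)-x^{(1)}[x](A\,\cdot,Av)\|_2\le Ct\|x\|.
\]
Insert this into \eqref{eq:second} and change variables. Up to an error $Ct\|x\|$ in $L^2$,
\[
x^{(2)}[x\circ A](u)=\iint x^{(1)}[x](Au+w,v)\,A_*\phi(w)\,A_*\nu(v)\,dw\,dv .
\]
We have $\|A_*\phi\otimes A_*\nu-\phi\otimes\nu\|_1\le Ct$, and $\|x^{(1)}[x](\cdot,v)\|_2\le\|x\|$ for every $v$. So the right side is within $Ct\|x\|$ of $x^{(2)}[x](Au)$ in $L^2$. This proves (a).

(b) Let $x$ be the indicator function of three striped patches,
\[
\{u:\operatorname{dist}(u_1,\ell\Z)\le\ell/40\}\ \cap\ \bigcup_{k=-1}^1\big(ke_1+\tfrac1{20}\disk\big).
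\]
Then $\|x\|\le1$. Fix a smooth $\eta:\R^2\to[0,1]$ that equals $1$ on $\frac1{10}\disk$ and is supported in $\frac15\disk$. Put $\tau=\frac\ell4\eta\,e_1$, and choose $C_1$ so that $|\nabla\tau|_\infty\le\eps$. The image $D_\tau x$ is $x$ with its central patch shifted by $\frac\ell4e_1$.

Consider first the undeformed image. Suppose that $|u|\le1/100$ and $|v-e_1|\le1/100$, and that $u_1$ and $v_1$ are within $\ell/200$ of $\ell\Z$. Then all three local averages equal $1$, so $x^{(1)}[x](u,v)=1/3$. These pairs $(u,v)$ have measure at least $c$. By \eqref{eq:second}, $x^{(2)}[x]\ge c$ on $\frac14\disk$. Hence $\|D_\tau x^{(2)}[x]\|_2\ge c$ at $\alpha=0$.

Now suppose that $x^{(1)}[D_\tau x](u,v)>0$ for some $u$ and some $v$ with $1/2<|v|<2$. Since $0\le D_\tau x\le1$, all three local averages are positive. So each of $u-v,u,u+v$ is within $\ell/100$ of the support of $D_\tau x$. These points are more than $1/2$ apart, so they belong to three different patches, and the midpoint $u$ belongs to the central one.

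The outer two points have first coordinates within $\ell/20$ of $\ell\Z$. Thus $u_1$ is within $\ell/20$ of $\frac\ell2\Z$. But the shifted central patch requires $u_1$ to be within $\ell/20$ of $\frac\ell4+\ell\Z$, which is a contradiction. Therefore $x^{(2)}[D_\tau x]=0$ at $\alpha=0$, and $\Err(\tau)\ge c$.
\end{proof}

\end{document}
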